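# A PROJECTION PROOF OF THE BIAS–VARIANCE TRADEOFF FOR LINEAR FUNCTIONALS IN CONVEX GAUSSIAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

A short proof is given of Low's theorem on estimating a linear functional over a convex class in Gaussian white noise: finite bounds on bias and variance which can be met by some estimator can be met by an affine one, and the modulus of continuity determines which bounds these are. The estimator comes from a single projection onto a cone, with no assumption of closedness, continuity or attainment of the modulus. Low's explicit formula follows whenever the extremal pair in it exists. An example shows that this pair need not exist under the hypotheses originally stated, and a limiting form of the formula is proved under those hypotheses.

**1. Introduction.** The bias of a nonparametric estimator can usually be lowered only at a cost in variance. For linear functionals in Gaussian experiments this cost is known exactly. Suppose that we observe

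$$Y(dt)=Kf(t)\,dt+\sigma W(dt),\qquad 0\le t\le 1, \tag{1.1}$$

and wish to estimate a linear functional $Lf$. Here $W$ is Brownian motion, $\sigma>0$, $K$ is a linear map into $L_2[0,1]$ and $f$ lies in a nonempty convex subset $\mathscr F$ of a real vector space. The modulus of continuity of Donoho and Liu (1991) and Donoho (1994) is

$$\omega(\varepsilon)=\sup\{Lf-Lg:\ \|Kf-Kg\|\le\varepsilon,\ f,g\in\mathscr F\}, \tag{1.2}$$

where $\|\cdot\|$ is the $L_2$ norm. Low (1995, Theorem 2) expressed in terms of $\omega$ both the smallest maximum bias under a variance constraint and the smallest maximum variance under a bias constraint, and gave affine estimators which attain them. He assumed that $\mathscr F$ is closed in $L_2$, that $K$ and $L$ are uniformly continuous on $\mathscr F$ and that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Low's proof solves a bounded normal mean problem, transfers the solution by sufficiency to a segment whose endpoints attain the modulus, and controls the bias off that segment by differentiation. Other cases need limiting arguments, some of which are referred to Donoho (1994). Cai and Low (2004, Section 2) write out the construction in full, for $K$ the identity and for two convex classes rather than one. It involves four cases, a continuity lemma, truncation to balls and weakly convergent subsequences. A different route, through minimax theorems, is taken by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019), who use it to show that affine estimators have risk within a constant factor of the minimax risk.

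The proof given here rests on one inequality. We show that absolute bias at most $B$ and variance at most $V$ can be achieved throughout $\mathscr F$ if and only if

$$Lf-Lg-2B\le\frac{\sqrt V}{\sigma}\,\|Kf-Kg\|\qquad\text{for all }f,g\in\mathscr F. \tag{1.3}$$

Necessity comes from the Cauchy–Schwarz inequality and sufficiency from one projection. Low's two formulas are (1.3) solved for $B$ and for $V$. Since no hardest subfamily has to be located, there are no cases to separate and no approximation of $\mathscr F$, and neither compactness nor a minimax theorem is used.

Both steps have antecedents. The necessity argument is not new: it chains the inequality of Hammersley (1950) and Chapman and Robbins (1951) along a segment, as in Derumigny and Schmidt-Hieber (2023, Lemma 2.3 and Example 2.4). Reading an optimal affine method off a supporting hyperplane is classical in optimal recovery; see Smolyak (1965), Sukharev (1986) and Magaril-Il'yaev and Osipenko (1991). Finding a hyperplane by projecting onto a cone is a familiar way to prove Farkas' lemma. Our contribution is to apply this device to the cone defined by (1.3), and to deduce the explicit form of the estimator afterward from its optimality.

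Section 2 contains the bound along a segment and Section 3 the proof of Low's theorem. One clause of that theorem, which asserts that a pair attaining the modulus exists, is false for some unbounded closed classes. In Section 3 we give a counterexample, prove the clause for bounded classes and show that the estimator can be written down without it.

**2. One-dimensional subfamilies.** Write $P_f$, $E_f$ and $\operatorname{Var}_f$ for the law of $Y$, the mean and the variance under (1.1). An estimator is a measurable function $\hat L$ of $Y$ with a finite mean under every $f\in\mathscr F$. For $w\in L_2[0,1]$, the affine estimator $a+\int w\,dY$ is normal with mean $a+\langle w,Kf\rangle$ and variance $\sigma^2\|w\|^2$. The only other property of the model that we need is the Cameron–Martin formula

$$\frac{dP_f}{dP_g}=\exp\left\{\frac1{\sigma^2}\int (Kf-Kg)\,(dY-Kg\,dt)-\frac{\|Kf-Kg\|^2}{2\sigma^2}\right\}. \tag{2.1}$$

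It limits how fast the mean of an estimator with bounded variance can move along a segment.

THEOREM 1. *If $\mathscr F$ is convex and $\operatorname{Var}_f\hat L\le V<\infty$ for all $f\in\mathscr F$, then*

$$E_f\hat L-E_g\hat L\le\frac{\sqrt V}{\sigma}\,\|Kf-Kg\|\qquad\text{for all }f,g\in\mathscr F. \tag{2.2}$$

PROOF. Put $\delta=\|Kf-Kg\|/\sigma$ and $g_j=g+(j/n)(f-g)$ for $0\le j\le n$. By (2.1), under $P_{g_j}$ the ratio $R_j=dP_{g_{j+1}}/dP_{g_j}$ has mean $1$ and variance $e^{\delta^2/n^2}-1$. Hence

$$E_{g_{j+1}}\hat L-E_{g_j}\hat L=\operatorname{Cov}_{g_j}(\hat L,R_j)\le\sqrt V\,\bigl(e^{\delta^2/n^2}-1\bigr)^{1/2}.$$

Sum over $j=0,\dots,n-1$ and let $n\to\infty$. □

**3. Convex parameter spaces.** The two quantities to be determined are

$$B_*^2(V)=\inf\Bigl\{\sup_{\mathscr F}(E_f\hat L-Lf)^2:\ \sup_{\mathscr F}\operatorname{Var}_f\hat L\le V\Bigr\}$$

and

$$V_*(B)=\inf\Bigl\{\sup_{\mathscr F}\operatorname{Var}_f\hat L:\ \sup_{\mathscr F}|E_f\hat L-Lf|\le B\Bigr\},$$

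where the infima are over all estimators and $\inf\varnothing=\infty$. We use the nearest point property of Hilbert space: a nonempty closed convex set $C$ contains a point $p$ nearest to any given point $e$, and

$$\langle e-p,\,c-p\rangle\le0\qquad\text{for all }c\in C. \tag{3.1}$$

THEOREM 2. *Let $\mathscr F$ be nonempty and convex. For all finite $V\ge0$ and $B\ge0$,*

$$B_*^2(V)=\frac14\sup_{\varepsilon>0}\Bigl(\bigl[\omega(\varepsilon)-\varepsilon\sqrt V/\sigma\bigr]_+\Bigr)^2 \tag{3.2}$$

*and*

$$V_*(B)=\sup_{\varepsilon>0}\,(\sigma/\varepsilon)^2\bigl([\omega(\varepsilon)-2B]_+\bigr)^2. \tag{3.3}$$

*Each of these values, when finite, is attained by an affine estimator.*

PROOF. Fix finite $B,V\ge0$ and put $\lambda=\sqrt V/\sigma$. If some estimator has absolute bias at most $B$ and variance at most $V$ on $\mathscr F$, then $Lf-Lg-2B\le E_f\hat L-E_g\hat L$, and (1.3) follows from (2.2).

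Conversely, assume (1.3). The points

$$(Kf-Kg,\ Lf-Lg-2B),\qquad f,g\in\mathscr F, \tag{3.4}$$

form a convex subset of the Hilbert space $L_2\times\mathbb R$. Let $C$ be the closure of the set of their nonnegative multiples. Then $C$ is a closed convex cone, and by (1.3) every $(x,s)\in C$ satisfies $s\le\lambda\|x\|$. Let $p=(x_0,s_0)$ be the point of $C$ nearest to $e=(0,1)$. Taking $c=0$ and then $c=p+(x,s)$ in (3.1) gives

$$\|x_0\|^2\le(1-s_0)s_0,\qquad (1-s_0)s\le\langle x_0,x\rangle\quad\text{for all }(x,s)\in C. \tag{3.5}$$

The first inequality shows that $s_0\le1$. In fact $s_0<1$, since $s_0=1$ would force $x_0=0$, contrary to $s_0\le\lambda\|x_0\|$. Set

$$w=\frac{x_0}{1-s_0}.$$

The first inequality in (3.5) gives $\|x_0\|^2\le(1-s_0)\lambda\|x_0\|$, so $\|w\|\le\lambda$. The second, applied to the points (3.4), gives

$$\bigl(Lf-\langle w,Kf\rangle\bigr)-\bigl(Lg-\langle w,Kg\rangle\bigr)\le2B\qquad\text{for all }f,g\in\mathscr F.$$

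Thus all the numbers $Lf-\langle w,Kf\rangle$ lie in one interval $[a-B,a+B]$. The affine estimator $a+\int w\,dY$ has absolute bias at most $B$ and variance $\sigma^2\|w\|^2\le V$.

Finally, by (1.2), condition (1.3) is equivalent to

$$\omega(\varepsilon)\le2B+\lambda\varepsilon\qquad\text{for all }\varepsilon>0.$$

(To recover (1.3), let $\varepsilon$ decrease to $\|Kf-Kg\|$.) For given $\lambda$, the least $B\ge0$ satisfying this is $\frac12\sup_{\varepsilon>0}[\omega(\varepsilon)-\lambda\varepsilon]_+$. For given $B$, the least $\lambda\ge0$ is $\sup_{\varepsilon>0}[\omega(\varepsilon)-2B]_+/\varepsilon$. An infinite supremum means that no finite value will do. This proves (3.2), (3.3) and their attainment. □

The rest of Low's theorem describes the optimal estimator under the following assumption:

$$\omega(\varepsilon)-\varepsilon\sqrt V/\sigma\ \text{ has a finite maximum over }\varepsilon\ge0\text{ at some }\varepsilon_V\in(0,\infty). \tag{3.6}$$

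Finiteness is automatic under his hypotheses, because subdividing a segment gives $\omega(n\varepsilon)\le n\omega(\varepsilon)$. Low states the condition for the positive part of the function in (3.6). This is the same condition unless the positive part vanishes identically, in which case it singles out no $\varepsilon$. We therefore omit the positive part, as do Cai and Low (2004). Any maximizer may be used when $V>0$. When $V=0$, $\varepsilon_V$ denotes the smallest maximizer.

By the definition of $\omega$, there are always $f^{(n)},g^{(n)}\in\mathscr F$ such that

$$\|Kf^{(n)}-Kg^{(n)}\|\le\varepsilon_V,\qquad Lf^{(n)}-Lg^{(n)}\to\omega(\varepsilon_V). \tag{3.7}$$

Write $h_n=\frac12(f^{(n)}+g^{(n)})$ and $u_n=(Kf^{(n)}-Kg^{(n)})/\varepsilon_V$. Call $f_1,f_{-1}\in\mathscr F$ an *extremal pair* if $\|Kf_1-Kf_{-1}\|=\varepsilon_V$ and $Lf_1-Lf_{-1}=\omega(\varepsilon_V)$.

THEOREM 3. *Let $\mathscr F$ be nonempty and convex, let $0\le V<\infty$ and assume (3.6).*

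(i) *For any sequence satisfying (3.7), the limit $w=\lim_n(\sqrt V/\sigma)u_n$ exists in $L_2$. Moreover*

$$\hat L_V=\lim_{n\to\infty}\Bigl\{Lh_n+\int w\,(dY-Kh_n\,dt)\Bigr\} \tag{3.8}$$

*exists and is an affine estimator with constant variance $V$ and maximum squared bias $B_*^2(V)$. In particular, for any extremal pair, with $f_0=\frac12(f_1+f_{-1})$, these properties hold for*

$$\hat L_V=Lf_0+\frac{\sqrt V}{\sigma}\int\frac{Kf_1-Kf_{-1}}{\varepsilon_V}\,(dY-Kf_0\,dt). \tag{3.9}$$

*If $V=V_*(B)$, then $\hat L_V$ also minimizes the maximum variance among estimators with absolute bias at most $B$.*

(ii) *Suppose in addition that $\mathscr F$ is closed in $L_2$ and that $K$ and $L$ are continuous on $\mathscr F$. An extremal pair exists if and only if some sequence satisfying (3.7) is bounded in $L_2$. In particular, one exists if $\mathscr F$ is bounded.*

PROOF. (i) Put $\lambda=\sqrt V/\sigma$ and $\beta=B_*(V)$. The maximum in (3.6) is at least $\omega(0)\ge0$, so (3.2) gives $\omega(\varepsilon_V)=2\beta+\lambda\varepsilon_V$. Theorem 2 supplies an estimator $\hat L=a+\int w\,dY$ with $\|w\|\le\lambda$ whose bias $b(f)=a+\langle w,Kf\rangle-Lf$ satisfies $\sup_{\mathscr F}|b|=\beta$. Then

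$$\omega(\varepsilon_V)-\bigl(Lf^{(n)}-Lg^{(n)}\bigr)=\bigl[\beta+b(f^{(n)})\bigr]+\bigl[\beta-b(g^{(n)})\bigr]+\varepsilon_V\bigl[\lambda-\langle w,u_n\rangle\bigr].$$

The three brackets are nonnegative and the left side tends to $0$, so each bracket tends to $0$. From the third, and $\|u_n\|\le1$, we get $\|w\|=\lambda$ and

$$\|w-\lambda u_n\|^2\le2\lambda\bigl[\lambda-\langle w,u_n\rangle\bigr]\to0.$$

From the first two, $b(h_n)=\frac12\{b(f^{(n)})+b(g^{(n)})\}\to0$. The expression in braces in (3.8) equals $\hat L-b(h_n)$. Hence $\hat L_V=\hat L$, which has variance $\sigma^2\lambda^2=V$ and maximum squared bias $\beta^2$. A constant sequence gives (3.9). The last assertion holds because $B_*(V_*(B))\le B$ by the attainment in Theorem 2.

(ii) An extremal pair is itself a bounded, constant sequence. Conversely, suppose that a bounded sequence satisfies (3.7). The sets

$$C_n=\{(f,g)\in\mathscr F\times\mathscr F:\ \|Kf-Kg\|\le\varepsilon_V,\ Lf-Lg\ge\omega(\varepsilon_V)-1/n\}$$

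are closed, convex and decreasing, and each contains a term of that sequence. Their points $p_n$ nearest to the origin therefore have bounded nondecreasing norms. By (3.1), $\|p_m-p_n\|^2\le\|p_m\|^2-\|p_n\|^2$ for $m\ge n$. So $p_n$ converges to a pair $(f_1,f_{-1})$ lying in every $C_n$, and $Lf_1-Lf_{-1}=\omega(\varepsilon_V)$. If $\varepsilon=\|Kf_1-Kf_{-1}\|$ were less than $\varepsilon_V$, then $\omega(\varepsilon)\ge\omega(\varepsilon_V)$ would contradict the choice of $\varepsilon_V$. □

Theorems 2 and 3 contain all of equations (3.3)–(3.9) of Low (1995). His statement also asserts that an extremal pair exists with no boundedness condition. Such a condition does appear in Donoho (1994, Lemma 2) and in Cai and Low (2004), and the following example shows that it cannot be dropped.

Let $e_1,e_2$ be orthonormal in $L_2[0,1]$, let $K$ be the identity, let $Lf=\langle f,e_2\rangle$ and take

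$$\mathscr F=\{xe_1+ye_2:\ x\ge1,\ |y|\le1-1/x\}.$$

This class is closed and convex, and $K$ and $L$ are uniformly continuous. Pairs $xe_1\pm ye_2$ with $x$ large show that $\omega(\varepsilon)=\min(\varepsilon,2)$. For $V=\sigma^2/4$ the unique maximizer is $\varepsilon_V=2$, with or without the positive part, so all of Low's hypotheses hold. But $|Lf|<1$ on $\mathscr F$, and no pair has $Lf_1-Lf_{-1}=\omega(2)=2$. Formula (3.8) still applies and gives the optimal estimator $\frac12\int e_2\,dY$.

The tradeoff for a bounded normal mean, from which the original proof starts, is now a special case. With the same $K$ and $L$, and $\mathscr F=\{\theta e_2:|\theta-\theta_0|\le\tau\}$ for some $\tau>0$, the modulus is $\min(\varepsilon,2\tau)$. Theorem 2 then gives

$$B_*^2(V)=\tau^2\bigl([1-\sqrt V/\sigma]_+\bigr)^2,\qquad V_*(B)=(\sigma/\tau)^2\bigl([\tau-B]_+\bigr)^2.$$
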